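# The critical sketch size of the randomized Galerkin projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Galerkin projection of Balabanov and Nouy on an $r$-dimensional space is guaranteed to be accurate when the number $k$ of rows of the sketch is of order $ra^2$, where $a$ is the operator norm of the Galerkin projector. We show that the critical size is instead the squared Hilbert–Schmidt norm $k^*$ of this projector, which lies between $r-1+a^2$ and $ra^2$. We consider real problems and reduced spaces that are independent of the sketch. For a Gaussian sketch with $k\ge(1+\gamma)r$, $\gamma>0$ fixed, and $k\gg a^2$, the squared ratio of the classical residual to the residual of the sketched solution equals $(1-k^*/k)_+$ up to $O(a/\sqrt k)$, with high probability. Above the threshold this holds, up to a logarithm, uniformly over affine families with a bounded number of terms. If $k$ is a fixed fraction of $k^*$, the residual grows by a factor of order at least $\sqrt k/a$. In ambient dimension $n\gg kr$, no oblivious distribution does better on all rotations of a given operator and reduced space, for a suitable right-hand side. For symmetric positive definite affine families with condition number $\kappa$ and a fixed number (at least four) of terms, the worst-case size is asymptotically $r(\kappa+1)^2/(4\kappa)$. Below a fixed fraction of this size, and for $n\gg r^2$, every oblivious sketch makes the reduced system singular at $\Omega(\sqrt r)$ points of some one-parameter family.

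*Keywords—* model reduction, Galerkin projection, random sketching, lower bound, phase transition

## 1 Introduction

A projection-based reduced model replaces a large system $A(\mu)u(\mu)=b(\mu)$ by its Galerkin projection on a space $U_r$ of small dimension $r$. Balabanov and Nouy [1] proposed to compute all inner products in this projection after applying a random matrix $\Theta$ with $k$ rows. The model can then be assembled in one pass over the snapshots, with storage and communication proportional to $k$.

Their guarantee [1, Proposition 4.2] involves a coefficient $a=a_r(\mu)\ge1$, which measures how far $A(\mu)U_r$ is from $U_r$. It requires an $\varepsilon$-subspace embedding with $\varepsilon a<1$. In high ambient dimension, an oblivious embedding of this accuracy needs on the order of $ra^2$ rows [2]. The experiments in [1] succeed with far fewer rows than the a priori bounds, but they also deteriorate when $a$ is large. In this paper we determine how far the guarantee can be improved for each operator and reduced space.

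Later work avoids the dependence on $a$ by a minimal residual projection [3], or improves the operator by preconditioning [4]. The sketched Galerkin condition has also been adopted in Krylov methods [5, 6]. For a positive definite matrix with condition number $\kappa$, the a priori bound [5, Proposition 3.1] requires $\varepsilon\sqrt\kappa<1$, which is again only a sufficient condition.

Sharp results are known for sketched least squares. Bartan and Pilanci [7] computed the expected squared residual for Gaussian sketches, and Epperly and Webber [8] found the minimax optimal embedding. Least squares corresponds to $a=1$ below. For oblique projections, Student laws for Gaussian-sketched Ritz values appear in [9]. The Gaussian sketched Galerkin solution is also an instrumental variable estimator, and Phillips [10] expressed the density of such estimators as a series of matrix-argument polynomials. We are not aware of an earlier determination of the threshold, or of a matching lower bound for arbitrary sketches.

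Several ideas come from random matrix theory. The role of a Hilbert–Schmidt norm is suggested by the outer radius in the single ring theorem [11]. Our density computation is of Kac–Rice type, in the spirit of the counting of real eigenvalues in [12]. Signs of determinants are used to locate real eigenvalues in [13], and we claim no priority for the sign identity (7) below, which serves as a tool. The tail estimate uses integration by parts as in Stein's method [14].

Section 2 defines the critical size, and Section 3 studies the random linear system to which the problem reduces. Section 4 treats Gaussian sketches. Section 5 gives the lower bounds for arbitrary sketches, and Section 6 concludes. The proofs are collected in the Appendix.

### 1.1 Main contributions

Let $\theta_1,\dots,\theta_r$ be the principal angles between $U_r$ and $A(\mu)U_r$. The size required in [1] is of order $ra^2=r\max_i\sec^2\theta_i$. We show that the critical size is
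$$k^*=\sum_{i=1}^r\sec^2\theta_i .$$
All results concern real problems in which $U_r$ is chosen independently of $\Theta$.

**A phase transition.** Let $\Theta$ be Gaussian, with $k\ge(1+\gamma)r$ and $a^2/k\to0$. If $k/k^*$ stays above $1$, sketching multiplies the squared residual by $(1+o(1))\,k/(k-k^*)$. If $k/k^*$ stays below $1$, the factor is at least of order $k/a^2$ (Theorem 4.2). Both statements hold for every problem with a nonzero classical residual. The first extends to all parameters of an affine family at once (Theorem 4.3).

**No oblivious sketch moves the threshold.** Fix an operator and a reduced space, and take a right-hand side whose Galerkin residual is orthogonal to $AU_r$. Let $n\gg kr$, with $k$ as above. For any distribution of $\Theta$ there is a rotation of this problem on which $\Theta$ does no better than the Gaussian formula, to leading order (Theorem 5.1).

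**Spurious poles.** For each $\kappa>1$ we construct a symmetric positive definite family with one parameter, three affine terms and condition number $\kappa$. Its classical reduced matrix is a constant multiple of the identity. If $k\le(1-\eta)r(\kappa+1)^2/(4\kappa)$, $r$ is large and $n\gg r^2$, then for every oblivious sketch some rotation of this family has $\Omega(\sqrt r)$ singular parameters with high probability (Theorem 5.2). The constant $(\kappa+1)^2/(4\kappa)$ is optimal (Corollary 5.3).

## 2 Classical and sketched Galerkin projections

We work in $\mathbb R^n$ with the Euclidean norm. The inner product $\langle R_U\cdot,\cdot\rangle$ of [1] is covered by the change of variables $u\mapsto R_U^{1/2}u$, which replaces $A$ by $R_U^{-1/2}AR_U^{-1/2}$. It takes the Gaussian embeddings of [1] to matrices with independent Gaussian entries. We omit $\mu$ when it is fixed.

### 2.1 The critical size

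Let the columns of $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of $U_r$. We assume throughout that the classical reduced matrix $H=Q^{\mathrm T}AQ$ is invertible. The Galerkin solution and its residual are
$$u_r=QH^{-1}Q^{\mathrm T}b,\qquad \rho=b-Au_r\in U_r^\perp .$$
Thus $\rho=b-\Pi b$, where $\Pi=AQH^{-1}Q^{\mathrm T}$ is the projector on $AU_r$ along $U_r^\perp$. Write
$$AQH^{-1}=Q+B,\qquad Q^{\mathrm T}B=0 .$$
The singular values of $B$ are the numbers $\tan\theta_i$. The coefficient of [1] and the *critical size* are
$$a^2:=\max_{x\in U_r\setminus\{0\}}\frac{\|Ax\|^2}{\|Q^{\mathrm T}Ax\|^2}=\|\Pi\|^2=1+\|B\|^2,\qquad k^*:=\|\Pi\|_F^2=r+\|B\|_F^2. \tag{1}$$

**Remark 2.1.** We have $r-1+a^2\le k^*\le ra^2$. The lower value is attained when $\operatorname{rank}B\le1$, for example on Krylov spaces. If $A$ is symmetric positive definite with condition number at most $\kappa$, the Kantorovich inequality $\langle Ax,x\rangle\ge\frac{2\sqrt\kappa}{\kappa+1}\|Ax\|\|x\|$ gives
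$$a^2\le K_\kappa:=\frac{(\kappa+1)^2}{4\kappa},\qquad k^*\le K_\kappa r. \tag{2}$$

### 2.2 The sketched projection

For $\Theta\in\mathbb R^{k\times n}$, the sketched Galerkin solution $u_r^\Theta\in U_r$ of [1] is defined by
$$(\Theta Q)^{\mathrm T}\Theta\,(b-Au_r^\Theta)=0 .$$
The matrix of this system is $H^\Theta=(\Theta Q)^{\mathrm T}\Theta AQ$. When $\rho\neq0$ we put $\hat\rho=\rho/\|\rho\|$ and define the *efficiency*
$$\mathcal E:=\frac{\|b-Au_r\|^2}{\|b-Au_r^\Theta\|^2},$$
with $\mathcal E:=0$ if $H^\Theta$ is singular. A small efficiency also means a large error: if $A$ is invertible, then $\|u-u_r^\Theta\|\ge\|u-u_r\|/(\operatorname{cond}(A)\sqrt{\mathcal E})$.

The scaling of $\Theta$ plays no role. From now on, a *Gaussian* matrix or vector has independent $N(0,1)$ entries.

**Proposition 2.2.** *Suppose that $X=\Theta Q$ has rank $r$, and let $Z$ be the restriction of $X^\dagger\Theta$ to $U_r^\perp$. Then*
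$$H^\Theta=X^{\mathrm T}X\,(I+ZB)\,H. \tag{3}$$
*If this matrix is invertible and $\rho\ne0$, then*
$$\frac{b-Au_r^\Theta}{\|\rho\|}=\hat\rho-By-Qy,\qquad\text{where}\quad (I+ZB)\,y=Z\hat\rho. \tag{4}$$

*Proof.* See the Appendix.

## 3 A Gaussian linear system

Let $G\in\mathbb R^{r\times r}$ and $g\in\mathbb R^r$ be independent and Gaussian, and let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_i\ge0$. Define
$$\xi=(I+G\Sigma)^{-1}g,\qquad s=(1+\|\Sigma\xi\|^2)^{-1/2},\qquad \zeta=s\,\xi. \tag{5}$$
Then $s^2=1-\|\Sigma\zeta\|^2$. Let $\varphi$ denote the standard Gaussian density on $\mathbb R^r$.

**Proposition 3.1.** *On the set $\{x:\|\Sigma x\|<1\}$, the vector $\zeta$ has density*
$$\varphi(x)\,J\!\left(\frac{x}{\sqrt{1-\|\Sigma x\|^2}}\right),\qquad J(x):=\mathbb E\left|\det\left(I+G\Sigma+g\,x^{\mathrm T}\Sigma^2\right)\right|. \tag{6}$$
*The function $J$ is convex, at least $1$, even in each coordinate, and nondecreasing in each $|x_i|$. Moreover, for every $F\in\mathbb R^{r\times r}$,*
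$$\mathbb E\operatorname{sgn}\det(I+GF)=\mathbb P(\|Fg\|<1). \tag{7}$$

*Proof.* See the Appendix.

We never need to evaluate $J$. If $\|\Sigma g\|<1$ with high probability, the bound $J\ge1$ shows that $\zeta$ is almost Gaussian. In the opposite regime, the monotonicity of $J$ forces $\zeta$ towards the boundary $s=0$. Part (b) of the next proposition quantifies this.

**Proposition 3.2.** *(a) For every unit vector $v$ and every $t\ge0$, we have $\mathbb P(\langle v,\zeta\rangle^2>t)\le e^{-t/2}$.*

*(b) Let $d_i\ge\sigma_i^2$, $\omega>0$ and $0\le\omega_i\le\min(d_i,\omega)$. Put $\tau=\sum_i\omega_i$ and $h=1-\sum_i d_i\zeta_i^2$. Then for all $t>0$,*
$$\mathbb P\left(h>(1-\tau)_++4\sqrt{\omega t}\right)\le2e^{-t}. \tag{8}$$
*If $\tau>1$, then also*
$$\mathbb P\left(h>\frac{4\omega t}{\tau-1}\right)\le2e^{-t}. \tag{9}$$

*Proof.* See the Appendix.

To connect (5) with (4), we remove from $B$ its component along the residual:
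$$f:=B^{\mathrm T}\hat\rho,\qquad B_0:=B-\hat\rho f^{\mathrm T}.$$
Note that $\|f\|\le a$, $\|B_0\|\le a$ and $\|B_0\|_F^2=k^*-r-\|f\|^2$.

**Proposition 3.3.** *Let $Z=\Lambda^{1/2}\widetilde G$, where $\Lambda$ is a fixed positive definite matrix and $\widetilde G:U_r^\perp\to\mathbb R^r$ is Gaussian. Write $\Lambda^{1/2}B_0^{\mathrm T}B_0\Lambda^{1/2}=V\Sigma^2V^{\mathrm T}$ with $V$ orthogonal. Then $I+ZB$ is almost surely invertible, and the efficiency given by (4) has the law of*
$$\frac{(s+\langle f,z\rangle)^2}{1+\|z\|^2},\qquad z:=\Lambda^{1/2}V\zeta,\qquad s=\sqrt{1-\|B_0z\|^2}, \tag{10}$$
*with $s$ and $\zeta$ as in (5).*

*Proof.* See the Appendix.

## 4 Gaussian sketches

### 4.1 A fixed parameter

We first give two formulas that hold in every dimension. Let $\chi^2$ be a chi-square variable with $k-r+1$ degrees of freedom, independent of $g$. On the event $\|B_0g\|^2<\chi^2$, set
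$$\mathcal E_0:=\frac{\left(\sqrt{\chi^2-\|B_0g\|^2}+\langle f,g\rangle\right)^2}{\chi^2+\|g\|^2}.$$

**Proposition 4.1.** *Let $\Theta$ be Gaussian with $k\ge r$. Then*
$$\mathbb P\left(\frac{\det H^\Theta}{\det H}<0\right)=\frac q2,\qquad q:=\mathbb P\left(\|Bg\|^2\ge\chi^2\right). \tag{11}$$
*If $\rho\neq0$, then for every Borel set $E\subseteq\mathbb R$,*
$$\mathbb P(\mathcal E\in E)\ge\mathbb P\left(\|B_0g\|^2<\chi^2,\ \mathcal E_0\in E\right). \tag{12}$$

*Proof.* See the Appendix.

From now on we fix $\gamma>0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$, and $\delta\in(0,1/2]$.

**Theorem 4.2 (phase transition).** *Let $\Theta$ be Gaussian, let $\rho\ne0$, and suppose that*
$$k\ge(1+\gamma)r,\qquad \Delta:=a\sqrt{\frac{\log(2/\delta)}{k}}\le c. \tag{13}$$
*Then, with probability at least $1-\delta$,*
$$\left|\mathcal E-\left(1-\frac{k^*}{k}\right)_+\right|\le C\Delta. \tag{14}$$
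*If in addition $k\le(1-\eta)k^*$ with $\eta\ge C\Delta$, then, with probability at least $1-\delta$,*
$$\mathcal E\le C\Delta^2/\eta. \tag{15}$$

*Proof.* See the Appendix.

In particular, $k\ge2k^*+Ca^2\log(2/\delta)$ rows keep the residual within a factor $2$ of the classical one. When $B$ has bounded rank, this replaces the product $ra^2$ by a sum.

### 4.2 All parameters at once

Suppose that $A(\mu)$ and $b(\mu)$, $\mu\in\mathcal P$, are linear combinations of $m_A$ fixed matrices and $m_b$ fixed vectors. The set $\mathcal P$ and the coefficient functions are arbitrary.

**Theorem 4.3.** *Let $\Theta$ be Gaussian with $k\ge(1+\gamma)r$. Put $p=m_A+m_b$ and*
$$\Delta_{\mathcal P}:=\sup_{\mu\in\mathcal P}a(\mu)\,\sqrt{\frac{p\log(kp)+\log(2/\delta)}{k}} .$$
*There is a constant $C$ such that, if $\sup_\mu k^*(\mu)\le(1-2C\Delta_{\mathcal P})k$, the following holds with probability at least $1-\delta$. For every $\mu\in\mathcal P$ the matrix $H^\Theta(\mu)$ is invertible, and*
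$$\left|\mathcal E(\mu)-\left(1-\frac{k^*(\mu)}k\right)\right|\le C\Delta_{\mathcal P}\quad\text{whenever }\rho(\mu)\ne0 .$$

*Proof.* See the Appendix.

At a single parameter, a Gaussian sketch with $k\ge r$ almost surely gives an invertible system. On a continuum of parameters this is no longer true.

**Corollary 4.4.** *Let $\Theta$ be Gaussian with $k\ge r$. Suppose that $\mathcal P$ is connected, that $A(\cdot)$ is continuous, and that $A(\mu_0)=I$ for some $\mu_0\in\mathcal P$. Then, for every $\mu\in\mathcal P$,*
$$\mathbb P\left(H^\Theta\text{ is singular somewhere in }\mathcal P\right)\ge q(\mu)/2 .$$
*Moreover, $q\ge1-4a^2k^*/(k^*-k-1)^2$ at every parameter where $k<k^*-1$.*

*Proof.* See the Appendix.

The thermal block of [1, Section 6.1] satisfies these hypotheses, with $\mu_0$ the vector of unit conductivities.

## 5 Arbitrary oblivious sketches

### 5.1 Optimality of the Gaussian formula

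For an orthogonal matrix $O$, the *rotation* of a problem $(A,b,U_r)$ is $(OAO^{\mathrm T},Ob,OU_r)$. It has the same spectrum, principal angles and classical error as the original problem.

A lower bound for all sketches needs $n$ to be large compared with $k$, since $\Theta=I$ is exact. We write $N(\delta)$ for a sufficiently large number that depends only on $\delta$.

**Theorem 5.1.** *Consider a problem with $0\ne\rho\perp AU_r$. Suppose that (13) holds and that $n\ge N(\delta)kr$. For every distribution of $\Theta\in\mathbb R^{k\times n}$ there is a deterministic rotation of the problem for which, with probability at least $1-\delta$,*
$$\mathcal E\le\left(1-\frac{k^*}k\right)_++\frac{Ca}{\sqrt{k\delta}}. \tag{16}$$
*If $k\le(1-\eta)k^*$ with $\eta\ge C\Delta$, the rotation can be chosen so that (15) holds on the same event.*

*Proof.* See the Appendix.

The condition on $\rho$ does not restrict the operator or the reduced space. It holds for $b=Ax+w$ whenever $x\in U_r$ and $0\ne w\perp U_r+AU_r$.

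### 5.2 A positive definite example

Fix $\kappa>1$. Let $[Q,W_1,W_2]\in\mathbb R^{n\times3r}$ have orthonormal columns, and let $w\ne0$ be orthogonal to all of them. Set
$$W(\mu)=\cos\mu\,W_1+\sin\mu\,W_2,\qquad \alpha_1=\frac{2\kappa}{\kappa+1},\quad \alpha_2=\frac{\kappa^2+1}{\kappa+1},\quad \beta=\frac{\kappa-1}{2\sqrt\kappa}.$$
For $\mu\in[0,2\pi]$ and a fixed $x\in U_r=\operatorname{range}Q$, define
$$A(\mu)=\alpha_1\left[QQ^{\mathrm T}+\beta\left(W(\mu)Q^{\mathrm T}+QW(\mu)^{\mathrm T}\right)\right]+\alpha_2\left(I-QQ^{\mathrm T}\right),\qquad b(\mu)=A(\mu)(x+w). \tag{17}$$

The matrix $\begin{pmatrix}\alpha_1&\alpha_1\beta\\ \alpha_1\beta&\alpha_2\end{pmatrix}$ has trace $\kappa+1$ and determinant $\kappa$. Hence $A(\mu)$ is symmetric with spectrum $\{1,\alpha_2,\kappa\}\subset[1,\kappa]$. Furthermore,
$$H(\mu)=\alpha_1I,\qquad B(\mu)=\beta W(\mu),\qquad k^*(\mu)=K_\kappa r,\qquad u_r(\mu)=x,\qquad\rho(\mu)=\alpha_2w .$$
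So the classical reduced system is perfectly conditioned, and it returns the best approximation at every parameter. We call $\mu_0$ a *pole* if $H^\Theta(\mu_0)$ is singular and $\|u_r^\Theta(\mu)\|\to\infty$ as $\mu\to\mu_0$.

**Theorem 5.2.** *Let $\kappa>1$ and $\eta\in(0,1)$. There are $c=c(\kappa,\eta)>0$ and $r_0=r_0(\kappa,\eta,\delta)$ with the following property. Suppose that*
$$r\ge r_0,\qquad k\le(1-\eta)K_\kappa r,\qquad n\ge N(\delta)K_\kappa r^2 .$$
*For every distribution of $\Theta\in\mathbb R^{k\times n}$ there is a deterministic rotation of (17) for which, with probability at least $1-\delta$, either $H^\Theta(\mu)$ is singular for every $\mu$, or there are at least $c\,\delta\sqrt r$ poles.*

*Proof.* See the Appendix.

Combining (2), Theorem 4.3, and Theorem 5.2 with $x=0$ gives the exact worst-case constant.

**Corollary 5.3.** *Fix $\kappa>1$, $p\ge4$, $\eta\in(0,1)$ and $\delta$, and let $r$ be large enough. Consider symmetric positive definite affine families with condition number at most $\kappa$ and $m_A+m_b\le p$.*

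*(a) For each such family and each $U_r$, a Gaussian sketch with $k\ge(1+\eta)K_\kappa r$ has the following property with probability at least $1-\delta$. At every parameter the sketched system is invertible, and the residual is at most $\sqrt{3/\eta}$ times the classical one.*

*(b) If $k\le(1-\eta)K_\kappa r$ and $n\ge N(\delta)K_\kappa r^2$, then for every distribution of $\Theta$ there are such a family and a space $U_r$ for which the sketched system is singular at some parameter with probability at least $1-\delta$.*

## 6 Conclusions and future work

The sketch size of order $r\max_i\sec^2\theta_i$ in [1] can be lowered to $\sum_i\sec^2\theta_i$ plus a fluctuation term. When no single angle dominates the sum and the ambient dimension is large, no choice of oblivious distribution lowers it further. Below this size the residual blows up, and a parameter-dependent reduced model can acquire poles although the operator is uniformly positive definite.

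The lower bounds concern the sketched Galerkin projection itself. They do not apply to other approximations computed from the same sketch, such as the minimal residual projection of [3]. The upper bounds are proved for Gaussian sketches only, and it would be useful to know whether Rademacher and subsampled Hadamard sketches attain the same threshold. Complex problems, including the acoustic benchmark of [1], are not covered here.

## Appendix

We write $\ell=\log(2/\delta)\ge1$. In the proofs of Theorems 4.2 and 5.1 we allow a failure probability equal to an absolute multiple of $\delta$. Rescaling $\delta$ then changes only the constants.

### Standard facts

**(F1)** [15, Lemma 1]. If $M$ is positive semidefinite, then $|g^{\mathrm T}Mg-\operatorname{tr}M|\le2\|M\|_F\sqrt\ell+2\|M\|\ell$ with probability at least $1-\delta$.

**(F2)** [16, Theorem II.13]. For a Gaussian $k\times r$ matrix $X$ with $k\ge r$, all singular values lie within $\sqrt r+\sqrt{2\ell}$ of $\sqrt k$ with probability at least $1-\delta$.

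**(F3)** [17, Theorem 3.2.12]. For $S=X^{\mathrm T}X$ and a fixed unit vector $v$, the variable $1/(v^{\mathrm T}S^{-1}v)$ is chi-square with $\nu=k-r+1$ degrees of freedom.

**(F4)** [18, Theorem 6.2.1]. A list of $m\ge p$ real polynomials of degree at most $D$ in $p\ge2$ variables has at most $(50Dm/p)^p$ sign patterns in $\{-,0,+\}^m$.

**(F5)** [19]. Take a $k\times d$ block of a Haar orthogonal $n\times n$ matrix and multiply it by $\sqrt n$. Its total variation distance from a Gaussian matrix tends to zero whenever $kd/n\to0$. Hence this distance is at most $\delta$ once $n/(kd)$ exceeds a number that depends only on $\delta$.

We need one consequence of (F2) and (F3). Let $k\ge(1+\gamma)r$ and $\ell\le ck$, and let $M$ be a fixed positive semidefinite matrix. With probability at least $1-2\delta$,
$$\|S^{-1}\|\le\frac Ck,\qquad \operatorname{tr}(MS^{-1})\ge\left(1-C\sqrt{\ell/k}\right)\frac{\operatorname{tr}M}{k-r}. \tag{18}$$
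The first bound is (F2). For the second, normalize $M=\sum_i\pi_iv_iv_i^{\mathrm T}$ with unit vectors $v_i$ and weights $\pi_i\ge0$ summing to $1$, and put $Y_i=1/(v_i^{\mathrm T}S^{-1}v_i)$. By convexity,
$$\operatorname{tr}(MS^{-1})\ge\Big(\sum_i\pi_iY_i\Big)^{-1},\qquad \mathbb E\,e^{\lambda\sum_i\pi_iY_i}\le\mathbb E\,e^{\lambda Y_1}.$$
The Chernoff bound for a chi-square variable therefore gives $\sum_i\pi_iY_i\le\nu+2\sqrt{\nu\ell}+2\ell$ with probability at least $1-\delta$. This proves (18).

### Proof of Proposition 2.2

We have $\Theta AQ=(X+\Theta B)H$ and $X^{\mathrm T}\Theta B=X^{\mathrm T}XZB$, which gives (3). The vector $u_r+\|\rho\|QH^{-1}y$ has residual $\|\rho\|(\hat\rho-By-Qy)$. The sketched condition says that $X^\dagger\Theta$ annihilates this residual, that is, $Z(\hat\rho-By)=y$. ∎

### Proof of Proposition 3.1

Put $M=I+G\Sigma$. Its determinant is a nonzero polynomial in $G$, so $M$ is almost surely invertible. Conditioning on $G$ shows that $\xi$ has density
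$$x\mapsto\mathbb E\left[|\det M|\,\varphi(Mx)\right].$$
The signed measure $E\mapsto\mathbb E[\operatorname{sgn}(\det M)\mathbf 1_{\xi\in E}]$ has the same density without the absolute value.

Fix $x$. Let $w=(1,\Sigma x)\in\mathbb R^{r+1}$ and $N=[g,-G]$, so that $x-Nw=Mx-g$. We factor the joint density of $(G,Nw)$ at $Nw=x$ in two ways. For $\Phi(G)=\det M$ or $|\det M|$, this gives
$$\mathbb E[\Phi(G)\varphi(Mx)]=\|w\|^{-r}\varphi(x/\|w\|)\;\mathbb E[\Phi(G)\mid Nw=x].$$
The conditional law of $N$ given $Nw=x$ is the law of $N+(x-Nw)w^{\mathrm T}/\|w\|^2$. Hence the conditional law of $M$ is that of
$$M'=M-\|w\|^{-2}(Mx-g)\,x^{\mathrm T}\Sigma^2 .$$
Since $\|w\|^2=1+x^{\mathrm T}\Sigma^2x$, the determinant formula for a rank-one update gives
$$\det M'=\|w\|^{-2}\det M\,\left(1+x^{\mathrm T}\Sigma^2M^{-1}g\right)=\|w\|^{-2}\det\left(M+gx^{\mathrm T}\Sigma^2\right).$$
So $\xi$ has density $\|w\|^{-r-2}\varphi(x/\|w\|)J(x)$. The map $x\mapsto x/\|w\|$ is a diffeomorphism of $\mathbb R^r$ onto $\{\|\Sigma x\|<1\}$, with Jacobian $\|w\|^{-r-2}$. This proves (6).

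The rows of $M+gx^{\mathrm T}\Sigma^2$ are independent, and their means are the rows of $I$. By multilinearity the expected determinant is $1$, so $J\ge1$. The same computation without absolute values therefore gives
$$\mathbb E\operatorname{sgn}\det M=\int_{\|\Sigma x\|<1}\varphi(x)\,dx .$$
This is (7) for $F=\Sigma$. The general case follows from a singular value decomposition of $F$ and the orthogonal invariance of $G$.

Finally, $\det(M+gx^{\mathrm T}\Sigma^2)$ is affine in $x$, so $J$ is convex and Lipschitz. Let $D$ be a diagonal sign matrix. Conjugation by $D$ gives
$$\det\left(I+G\Sigma+g(Dx)^{\mathrm T}\Sigma^2\right)=\det\left(I+(DGD)\Sigma+(Dg)x^{\mathrm T}\Sigma^2\right).$$
The pair $(DGD,Dg)$ has the law of $(G,g)$, so $J(Dx)=J(x)$. A convex function that is even in $x_i$ is nondecreasing in $|x_i|$. ∎

### Proof of Proposition 3.2

(a) With $N=[g,-G]$, definition (5) reads $\zeta=N\hat w$, where $\hat w=(s,\Sigma\zeta)$ is a unit vector. Condition on $(I-vv^{\mathrm T})N$, and consider the pairs $(s',y)\in\mathbb R^{1+r}$ that satisfy
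$$(I-vv^{\mathrm T})\left(N(s',\Sigma y)-y\right)=0 .$$
Since $I+G\Sigma$ is almost surely invertible, they form a space of dimension two. Its image $E$ under $(s',y)\mapsto(s',\Sigma y)$ has dimension at most two and contains $\hat w$. Therefore
$$|\langle v,\zeta\rangle|=|\langle N^{\mathrm T}v,\hat w\rangle|\le\|P_EN^{\mathrm T}v\|,$$
where $P_E$ is the orthogonal projector on $E$. The Gaussian vector $N^{\mathrm T}v$ is independent of $E$, and a chi-square variable with two degrees of freedom has tail $e^{-t/2}$.

(b) Write the density (6) as $\varphi j$. Increasing $|x_i|$ does not decrease the modulus of any coordinate of $x/\sqrt{1-\|\Sigma x\|^2}$. Hence $x_i\partial_ij(x)\ge0$ almost everywhere.

Take $h_0>0$ with $\tau-1+h_0>0$, and set
$$\lambda=\frac{\tau-1+h_0}{4\omega},\qquad \phi(h)=e^{\lambda(h-h_0)_+}-1 .$$
On $\{h\ge h_0\}$ we have $s^2\ge h\ge h_0$. So $\phi(h)j$, extended by zero, is locally Lipschitz on $\mathbb R^r$, and it grows at most polynomially together with its gradient. Integrating $\partial_i\big(x_i\,\phi(h)\,j\,\varphi\big)$ over $\mathbb R^r$ and using $x_i\partial_ij\ge0$, we obtain
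$$\mathbb E\left[\phi(h)(1-\zeta_i^2)\right]\le2d_i\,\mathbb E\left[\zeta_i^2\phi'(h)\right].$$
Multiply by $\omega_i$ and sum over $i$. We have $\sum_i\omega_i\zeta_i^2\le1-h$, and $\sum_i\omega_id_i\zeta_i^2\le\omega$ when $h\ge0$. Thus
$$\mathbb E\left[\phi(h)(\tau-1+h)\right]\le2\omega\,\mathbb E\,\phi'(h).$$
The left side is at least $4\omega\lambda\,\mathbb E\phi(h)$, and $\phi'\le\lambda(\phi+1)$. It follows that $\mathbb E\phi(h)\le1$. By Markov's inequality,
$$\mathbb P(h>h_0+t/\lambda)\le2e^{-t}.$$
The choice $h_0=(1-\tau)_++2\sqrt{\omega t}$ gives (8). When $\tau>1$, letting $h_0\downarrow0$ gives (9). ∎

### Proof of Proposition 3.3

The determinants of $I+ZB$ and $I+ZB_0$ are nonzero polynomials in $\widetilde G$, so both matrices are almost surely invertible. The matrix $V^{\mathrm T}\widetilde GB_0\Lambda^{1/2}V$ has independent $N(0,\Sigma^2)$ rows. It is independent of $V^{\mathrm T}\widetilde G\hat\rho$, because $B_0^{\mathrm T}\hat\rho=0$. We may therefore identify this pair with $(G\Sigma,g)$.

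The vector $z=\Lambda^{1/2}V\zeta$ then satisfies
$$z=Z(s\hat\rho-B_0z),\qquad \|s\hat\rho-B_0z\|^2=s^2+\|B_0z\|^2=1 .$$
Put $t=s+\langle f,z\rangle$. Then $s\hat\rho-B_0z=t\hat\rho-Bz$, so $(I+ZB)z=tZ\hat\rho$. If $t$ were zero we would get $z=0$ and $t=s>0$, a contradiction. Thus $y=z/t$ in (4), and the normalized residual is $(s\hat\rho-B_0z-Qz)/t$. Its squared norm is $(1+\|z\|^2)/t^2$. ∎

### Proof of Proposition 4.1

The matrix $X=\Theta Q$ is independent of the restriction of $\Theta$ to $U_r^\perp$. Given $X$, the map $Z$ therefore has the law of $S^{-1/2}\widetilde G$, where $S=X^{\mathrm T}X$. The vector $S^{-1/2}g$ is rotation invariant, and by (F3) its squared norm has the law of $\|g\|^2/\chi^2$. Hence $S^{-1/2}g$ has the law of $g/\chi$.

By (3), the sign in (11) is that of $\det(I+\widetilde GBS^{-1/2})$. Given $S$, the matrix $\widetilde GBS^{-1/2}$ has the law of $GF$ for any square $F$ with $F^{\mathrm T}F=S^{-1/2}B^{\mathrm T}BS^{-1/2}$. By (7), the expected sign is $\mathbb P(\|BS^{-1/2}g\|<1)=1-q$. This proves (11).

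Now apply Proposition 3.3 with $\Lambda=S^{-1}$. Since $J\ge1$, every Borel set $E'\subseteq\{x:\|B_0x\|<1\}$ satisfies
$$\mathbb P(z\in E')\ge\mathbb P(S^{-1/2}g\in E')=\mathbb P(g/\chi\in E').$$
Substituting $z=g/\chi$ in (10) gives $\mathcal E_0$, and (12) follows. ∎

### Proof of Theorem 4.2

Note that $a^2\le\Delta^2k$, $\sqrt{\ell/k}\le\Delta$ and $k-r\ge ck$. Let $C_1$ be a large constant.

*Case 1: $k-k^*\ge C_1\Delta k$.* Here $\|B_0^{\mathrm T}B_0\|_F\le a\|B_0\|_F\le a\sqrt k$. By (F1), with probability at least $1-4\delta$,
$$\chi^2=k-r+O(\Delta k),\qquad \|g\|^2=r+O(\Delta k),$$
$$\|B_0g\|^2=k^*-r+O(\Delta k),\qquad \langle f,g\rangle=O(\Delta\sqrt k),$$
with absolute implied constants. If $C_1$ is large enough, then on this event $\chi^2-\|B_0g\|^2=k-k^*+O(\Delta k)$ is positive, and $\mathcal E_0=1-k^*/k+O(\Delta)$. Now (12) gives (14).

*Case 2: $k-k^*<C_1\Delta k$.* Condition on a matrix $X$ that satisfies (18) with $M=B_0^{\mathrm T}B_0$, and use Proposition 3.3 with $\Lambda=S^{-1}$. In Proposition 3.2(b) take $d_i=\omega_i=\sigma_i^2$ and $\omega=Ca^2/k$. Then $h=s^2$, $\omega\ell=C\Delta^2$, and
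$$\tau=\operatorname{tr}(B_0^{\mathrm T}B_0S^{-1})\ge(1-C\Delta)\frac{k^*-r}{k-r}-C\Delta^2. \tag{19}$$
In the present case this gives $\tau\ge1-C\Delta$. By (8), $s^2\le C\Delta$ with probability at least $1-\delta$. By Proposition 3.2(a), also with probability at least $1-\delta$,
$$\langle f,z\rangle^2\le2\ell\,\|S^{-1/2}f\|^2\le C\Delta^2 .$$
Hence $\mathcal E\le2s^2+2\langle f,z\rangle^2\le C\Delta$. Since $(1-k^*/k)_+\le C_1\Delta$, this proves (14).

Finally, let $k\le(1-\eta)k^*$. Then $(k^*-r)/(k-r)\ge k^*/k\ge1+\eta$. If $\eta/\Delta$ is large enough, (19) gives $\tau\ge1+\eta/2$. Using (9) in place of (8), we get $s^2\le C\Delta^2/\eta$, and (15) follows. ∎

### Proof of Theorem 4.3

The hypothesis implies that $\Delta_{\mathcal P}$ is small, so $a(\mu)\le\sqrt k$. Also $\Delta_{\mathcal P}\ge k^{-1/2}$. The columns of all $B(\mu)$ and all vectors $\rho(\mu)$ lie in one subspace $Y\subseteq U_r^\perp$ of dimension at most $rm_A+m_b\le rp$. If $Y=\{0\}$ the claim follows from (3). Otherwise, where $\rho(\mu)=0$, let $\hat\rho(\mu)$ be a fixed unit vector of $Y$ and define $\mathcal E(\mu)$ through the right side of (4).

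*Step 1: a net.* Use an orthonormal basis of $Y$, and regard the $p$ affine coefficients as variables. The entries of $(\det H)B$ and of $P:=(\det H)\rho$ are polynomials of degree at most $r+1$. For a number $t$, the signs of $B_{ij}-t$ and $\hat\rho_i-t$ are determined by those of
$$\det H,\qquad(\det H)(B_{ij}-t),\qquad P_i,\qquad P_i^2-t^2\|P\|^2,\qquad\|P\|^2 .$$
Let $t$ run over the multiples of $\vartheta=(kp)^{-C_2}$ in $[-2\sqrt k,2\sqrt k]$, where $C_2$ is chosen in Step 3. Pick one parameter for each sign pattern that occurs in $\mathcal P$. By (F4), the resulting set $\mathcal N$ satisfies $\log\#\mathcal N\le C_3\,p\log(kp)$, where $C_3$ depends only on $C_2$. For each $\mu\in\mathcal P$ there is $\mu'\in\mathcal N$ with
$$\|B(\mu)-B(\mu')\|_F\le kp\,\vartheta,\qquad\|\hat\rho(\mu)-\hat\rho(\mu')\|\le kp\,\vartheta. \tag{20}$$

*Step 2: bounds on the net.* Apply (14) at each $\mu'\in\mathcal N$, with failure probability $\delta'=\delta/(10\,\#\mathcal N)$. If the constant $C$ of the theorem is large enough in terms of $C_3$, we get
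$$\left|\mathcal E(\mu')-\left(1-k^*(\mu')/k\right)\right|\le\tfrac12C\Delta_{\mathcal P},\qquad k^{-1/2}\le\mathcal E(\mu')\le2. \tag{21}$$

We also need to bound $T=(I+ZB(\mu'))^{-1}$. Add one coordinate to $\mathbb R^n$ and an independent Gaussian column to $\Theta$, and take the new basis vector as $\hat\rho$. In (4) we then have $y=TS^{-1/2}g$, with $g$ independent of $\Theta$. The bounds (21) apply to this auxiliary problem too, so $\|y\|^2\le1/\mathcal E\le\sqrt k$ with probability at least $1-\delta'$. On the other hand, given $\Theta$, we have $\|y\|\ge\frac12\|TS^{-1/2}\|$ with probability at least $1/2$. Therefore $\|TS^{-1/2}\|\le2k^{1/4}$ with probability at least $1-2\delta'$.

Now use (F2) and a union bound. With probability at least $1-\delta$, the bounds (21) hold on all of $\mathcal N$, together with
$$\|T\|\le C_4k,\qquad\|Z|_Y\|\le C_4\sqrt p,$$
where $C_4$ depends only on $\gamma$.

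*Step 3: perturbation.* If $C_2$ is large, (20) and a Neumann series show that $I+ZB(\mu)$ is invertible for every $\mu$, with an inverse of norm at most $2C_4k$. Consider the normalized residual
$$\hat\rho-(Q+B)(I+ZB)^{-1}Z\hat\rho$$
and the number $k^*=r+\|B\|_F^2$. By the resolvent identity, both change by at most $(kp)^{C_5}\vartheta$ between $\mu'$ and $\mu$, where $C_5$ depends only on $\gamma$. By (21), the residual at $\mu'$ has norm at least $1/\sqrt2$. We can thus choose $C_2$, depending only on $\gamma$, so that $\mathcal E+k^*/k$ changes by at most $k^{-1/2}\le\Delta_{\mathcal P}$. With (21), this proves the theorem. ∎

### Proof of Corollary 4.4

The function $\det H^\Theta/\det H$ is continuous on $\mathcal P$, and it is almost surely positive at $\mu_0$. By (11) it is negative at $\mu$ with probability $q(\mu)/2$, and in that case it has a zero.

For the second claim, $\|Bg\|^2-\chi^2$ has mean $k^*-k-1$ and variance at most $2a^2k^*+2k\le4a^2k^*$. Apply Chebyshev's inequality. ∎

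### Reduction for arbitrary sketches

The next two proofs share the following step. Let $Y$ be a fixed subspace of dimension at most $4r$ that contains $U_r$, all $A(\mu)U_r$ and all $b(\mu)$. Let $O$ be Haar distributed and independent of $\Theta$. Sketching the rotated problem with $\Theta$ is the same as sketching the original problem with $\Theta O|_Y$. By Fubini's theorem, it suffices to prove the probability bounds jointly over $(\Theta,O)$.

Factor $\Theta=DR$, where $D$ is $k\times k$ and $R$ has orthonormal rows. Given $\Theta$, the matrix $RO|_Y$ is distributed as a block of a Haar matrix. By (F5) and scale invariance, we may replace the sketch by $D\Omega$, with $\Omega$ Gaussian and independent of $D$. For a suitable $N(\delta)$, this changes probabilities by at most $\delta/4$.

Condition on $D$. If $\operatorname{rank}D<r$, then $H^\Theta$ is singular at every parameter and there is nothing to prove. Otherwise put
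$$X=\Omega Q,\qquad S=X^{\mathrm T}X,\qquad L=(DX)^\dagger D .$$
Almost surely $LX=I$. Given $X$, the map $Z=L\,\Omega|_{U_r^\perp}$ has the law of $\Lambda^{1/2}\widetilde G$, where
$$\Lambda=LL^{\mathrm T}\succeq L\,XS^{-1}X^{\mathrm T}L^{\mathrm T}=S^{-1}. \tag{22}$$
This is the Gauss–Markov inequality. It holds because $XS^{-1}X^{\mathrm T}$ is an orthogonal projector.

### Proof of Theorem 5.1

Since $\hat\rho$ is orthogonal to both $U_r$ and $AU_r$, we have $f=0$ and $B_0=B$. After the reduction above, Proposition 3.3 gives $\mathcal E=s^2/(1+\|z\|^2)$. Put $e_*=(1-k^*/k)_+$, and condition on a matrix $X$ that satisfies (18) with $M=B^{\mathrm T}B+e_*I$.

Order the $\sigma_i$ decreasingly. The $\sigma_i^2$ are the $r$ largest eigenvalues of $B\Lambda B^{\mathrm T}$. Let $\lambda_1\ge\dots\ge\lambda_r$ be those of $BS^{-1}B^{\mathrm T}$. By (22), $\sigma_i^2\ge\lambda_i$. Let $W=V^{\mathrm T}S^{-1}V$, and apply Proposition 3.2(b) with
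$$d_i=\sigma_i^2+e_*W_{ii},\qquad\omega_i=\lambda_i+e_*W_{ii},\qquad\omega=a^2\|S^{-1}\|\le Ca^2/k .$$
We have $\operatorname{tr}M=k^*-r+e_*r\ge(1-e_*)(k-r)$, with equality when $k\ge k^*$. So (18) gives
$$\tau=\operatorname{tr}(MS^{-1})\ge1-e_*-C\Delta .$$
By (8), with probability at least $1-\delta$,
$$s^2-e_*\sum_iW_{ii}\zeta_i^2\le e_*+C\Delta. \tag{23}$$

The law of $\zeta$ is invariant under sign changes of its coordinates, and $\mathbb E\zeta_i^4\le8$ by Proposition 3.2(a). Hence
$$\mathbb E\Big(\sum_{i\ne j}W_{ij}\zeta_i\zeta_j\Big)^2=2\sum_{i\ne j}W_{ij}^2\,\mathbb E\,\zeta_i^2\zeta_j^2\le16\|W\|_F^2\le\frac Ck .$$
By (22) and Chebyshev's inequality, with probability at least $1-\delta$,
$$\|z\|^2\ge\zeta^{\mathrm T}W\zeta\ge\sum_iW_{ii}\zeta_i^2-\frac C{\sqrt{k\delta}} .$$
Together with (23), this gives $s^2\le e_*(1+\|z\|^2)+Ca/\sqrt{k\delta}$, and (16) follows.

If $k\le(1-\eta)k^*$ and $\eta/\Delta$ is large enough, then $e_*=0$ and $\tau\ge(1-C\Delta)(1+\eta)\ge1+\eta/2$. Now (9) gives $\mathcal E\le s^2\le C\Delta^2/\eta$ with probability at least $1-\delta$. ∎

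### Proof of Theorem 5.2

In this proof, constants depend on $\kappa$ and $\eta$. Adding zero rows to $\Theta$ changes nothing. We may therefore assume that $k=\lfloor\bar Kr\rfloor$, where
$$\bar K=\max\{(1-\eta)K_\kappa,\ (1+K_\kappa)/2\}\in(1,K_\kappa).$$
Apply the reduction above. Recall that $\beta^2=K_\kappa-1>\bar K-1$. By (18), there is $c_0>0$ such that for $r\ge r_0$, with probability at least $1-\delta/4$,
$$\beta^2\|S^{-1}\|\le C/r,\qquad\beta^2\operatorname{tr}S^{-1}\ge1+2c_0. \tag{24}$$
Condition on such an $X$. Let $\Sigma$ be the diagonal matrix of eigenvalues of $\beta\Lambda^{1/2}$. By (3), the sign of $\det H^\Theta(\mu)$ has, as a process in $\mu$, the law of
$$\psi(\mu)=\operatorname{sgn}\det(I+G(\mu)\Sigma),\qquad G(\mu)=\cos\mu\,G_1+\sin\mu\,G_2,$$
where $G_1$ and $G_2$ are independent Gaussian matrices.

*Step 1: the signs decorrelate.* Choose $t_0\in(0,\pi/2)$ with $(1+2c_0)\cos^2t_0\ge1+c_0$, and let $0<|t|\le t_0$. We have $G(\mu+t)=\cos t\,G(\mu)+\sin t\,G'$, where $G'$ is Gaussian and independent of $G(\mu)$. Put $\Sigma_t=\cos t\,\Sigma$ and $M_t=I+G(\mu)\Sigma_t$. Then
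$$I+G(\mu+t)\Sigma=\left(I+\tan t\;G'\,\Sigma_tM_t^{-1}\right)M_t .$$
Applying (7) conditionally on $G(\mu)$, we get
$$|\mathbb E\,\psi(\mu)\psi(\mu+t)|\le\mathbb P\left(\tan^2t\;\|\Sigma_tM_t^{-1}g\|^2<1\right)=\mathbb P(s^2>\sin^2t),$$
where $s$ is the variable (5) for the matrix $\Sigma_t$.

In Proposition 3.2(b), let the $d_i$ be the diagonal entries of $\Sigma_t^2$, and let the $\omega_i$ be the eigenvalues of $\beta^2\cos^2t\;S^{-1}$, in matching order. By (22), $\omega_i\le d_i$. By (24), $\tau\ge1+c_0$ and we may take $\omega=C/r$. Thus (9) yields
$$|\mathbb E\,\psi(\mu)\psi(\mu+t)|\le2e^{-crt^2}.$$

*Step 2: zeros.* Let $I$ be an open interval of length $|I|\le t_0$. If the determinant has no zero in $I$, then $\psi$ is constant on $I$ and equal to $\pm1$. Therefore
$$\mathbb P(\text{no zero in }I)\le\mathbb E\left(\frac1{|I|}\int_I\psi(\mu)\,d\mu\right)^2\le\frac1{|I|}\int_{\mathbb R}2e^{-crt^2}dt\le\frac C{|I|\sqrt r}.$$
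Divide $(0,2\pi)$ into $m=\lfloor c'\delta\sqrt r\rfloor$ equal open intervals. If $c'$ is small and $r\ge r_0$, each has length at most $t_0$ and is free of zeros with probability at most $\delta/4$. By Markov's inequality, at least $m/2$ of them contain a zero with probability at least $1-\delta/2$.

*Step 3: the zeros are poles.* Almost surely the determinant is a nonzero trigonometric polynomial, so it has finitely many zeros. Given $D$ and $X$, the vector $Z\hat\rho$ has a nondegenerate normal law and is independent of $ZW_1$ and $ZW_2$. Almost surely it therefore lies outside the range of $I+ZB(\mu_0)$ at every zero $\mu_0$.

If the solution $y(\mu)$ of (4) stayed bounded along a sequence $\mu\to\mu_0$, a limit point would solve the system at $\mu_0$. This is impossible, so $\|y(\mu)\|\to\infty$. Since $u_r^\Theta=x+\|\rho\|Qy/\alpha_1$, each zero is a pole.

The exceptional events have total probability at most $\delta/4+\delta/4+\delta/2=\delta$. ∎
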